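# The Exact Value of Memory in the Estimating Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized estimating sequences add a memory term to the Fast Gradient Method (FGM), and the best choice of the memory weights has been left open. We observe that the memory can change how old gradients are used, but cannot reach the newest one, and we determine what this restriction costs. Let $q=\mu/L$ be the inverse condition number. Among linear-span methods whose step along the newest gradient is at most $h/L$, the optimal worst-case rate for the squared error is exactly $1-\sqrt{q(1+(1-q)h)}$, until $h$ reaches the step of the Triple Momentum Method. The lower bound refines the oracle bound of Drori and Taylor and covers adaptive methods. As a consequence, the best rate of FGM with real memory weights is exactly $1-\sqrt{q(3-2\sqrt q)}\approx1-\sqrt{3q}$. It is attained by explicit weights of both signs, with fixed storage. To first order, nonnegative weights give only $1-\sqrt{2q}$, and memory that is at least $d$ steps old gives $1-\sqrt{(2+2/(d+1))q}$.

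## I. Introduction

Consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),$$
where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. Put $q=\mu/L\in(0,1)$. Accelerated methods reduce the squared error by a factor $1-\eta\sqrt q+o(\sqrt q)$ per iteration. Their iteration count is thus inversely proportional to $\eta$, which we call the *rate constant*.

The classical analysis of the Fast Gradient Method (FGM) gives $\eta\ge1$ [2]. Gannot [3] improved this to $4/3$, which Pokutta and Stellato [4] proved to be sharp. Retuning the momentum or adding a gradient correction yields $\sqrt2$ [5], [6]. Pasechnyuk-Vilensky and Takáč [7] showed that the best constant tuning of both the step and the momentum of FGM yields $\sqrt{8/3}$. The Triple Momentum Method (TMM) [8] and the method of [9] reach $\eta=2$. Drori and Taylor [10] proved that no black-box method does better in high dimension.

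Dosti, Vorobyov and Charalambous [1] proposed a different way to improve FGM. They add a weighted sum of earlier quadratic models to its estimating functions, and call the resulting method SFGM. They state the constant $\sqrt2$ for one choice of weights and leave the optimal choice open. Their extension to composite objectives [11] uses weights in $[0,1]$.

The memory of SFGM is built from earlier models only, so it knows nothing about the gradient that has just been computed. On the other hand, it can recombine the older gradients freely. This suggests a question that, to our knowledge, has not been asked: *how fast can a method be if its use of the most recent gradients is restricted, while its use of the older ones is free?* Oracle bounds such as [10] do not see this restriction. The exact analyses in [4], [7] concern stationary recursions of fixed order, and the stepsize-dependent bounds of [12] concern gradient descent. A fixed gradient delay, studied for instance in [13], is the extreme case in which recent gradients are not used at all.

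Our contributions are as follows.

- We prove a lower bound for all linear-span methods in terms of the total weight that they put on their $d$ most recent gradients (Theorem 1). For $d=0$ it is the rate bound of [10].
- We find the exact minimax rate, at every condition number, when the step along the newest gradient is at most $h/L$ (Theorem 2). The rate constant is $\sqrt{1+h}$ for $0\le h\le3$. In particular, the long step of TMM is necessary for its rate.
- We solve the weight selection problem of [1] (Theorem 3). The optimal constant is $\sqrt3$. This exceeds the constant of every fixed tuning of FGM, although the gradient step remains $1/L$.
- We show that memory which is at least $d$ steps old has the optimal constant $\sqrt{2+2/(d+1)}$ (Theorem 4).
- We show that nonnegative weights, even adaptive ones, cannot exceed $\sqrt2$, and that the weights of [1] attain this value (Theorem 5).

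Two of our tools have clear precedents. The hard function is a smoothed maximum of affine functions, as in [10], [12]. The new feature is a threshold that must be crossed before each coordinate is revealed. The upper bounds use the weighted off-by-one inequality of [14]. Designing methods by frequency-domain conditions and analytic interpolation is also established [3], [15], [16]. Here we prescribe the first coefficients of the method and prove that the resulting design is optimal.

Section II sets up the framework, and Section III constructs the method. Section IV contains the main theorems, and Section V compares the resulting rates. Proofs are in the appendices.

## II. Preliminaries and intuition

We rescale so that $L=1$ and $\mu=q$, and write
$$a=\sqrt q,\qquad \sigma=1-a.$$
For a method that outputs $x_N$ after $N$ gradient evaluations, define
$$E_N=\sup\frac{\|x_N-x^*\|^2}{\|x_0-x^*\|^2},\qquad \operatorname{rate}=\limsup_{N\to\infty}E_N^{1/N}.$$
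The supremum is over all dimensions, all $f$ in the class and all $x_0\ne x^*$. Measuring the error by $f(x_N)-f(x^*)$ gives the same rate.

A *span method* evaluates gradients at the points
$$y_k=x_0-\sum_{j<k}c_{k,j}G_j,\qquad G_j=\frac{\nabla f(y_j)-q(y_j-x_0)}{1-q},\tag{1}$$
and outputs $x_N\in x_0+\operatorname{span}\{G_0,\dots,G_{N-1}\}$. The vectors $G_0,\dots,G_j$ span the same space as $\nabla f(y_0),\dots,\nabla f(y_j)$, so this is the usual linear-span assumption. The real coefficients $c_{k,j}$ may depend on $f$ and on the history in any way. We call $h_k=c_{k,k-1}/(1-q)$ the *newest step*, because
$$y_k\in x_0-h_k\nabla f(y_{k-1})+\operatorname{span}\{\nabla f(y_j):j\le k-2\}.$$

Next we recall SFGM [1, Algorithm 1]. Its memory term is $\psi_k(x)=\frac12\sum_{i<k}w_{i,k}\|x-v_i\|^2$, where $w_{i,k}=\beta_{i,k}\gamma_i$ and $\beta_{i,k}\in\mathbb R$. Put
$$s_k=\sum_{i<k}w_{i,k},\qquad m_k=\sum_{i<k}w_{i,k}v_i .$$
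The method starts from $v_0=x_0$. At step $k$ it takes the positive root $\alpha_k$ of the first equation below and sets
$$\begin{aligned}
\gamma_{k+1}&=\alpha_k^2=(1-\alpha_k)\gamma_k+\alpha_k(q+s_k),\\
y_k&=\frac{\gamma_{k+1}x_k+\alpha_k\gamma_kv_k+\alpha_k^2m_k}{D_k},\qquad D_k=\gamma_{k+1}+\alpha_k\gamma_k+\alpha_k^2s_k,\\
x_{k+1}&=y_k-\nabla f(y_k),\\
\gamma_{k+1}v_{k+1}&=(1-\alpha_k)\gamma_kv_k+\alpha_k\big(qy_k-\nabla f(y_k)+m_k\big).
\end{aligned}\tag{2}$$
We allow any $\gamma_0\in[0,q]$. The choice in [1] is $\gamma_0=0$, while $\gamma_0=q$ with zero weights gives constant-momentum FGM.

**Definition 1.** The weights are *admissible* if $0\le s_k\le\min(\gamma_k,q)$ for all $k$. They have *lag* $d\ge1$ if $w_{i,k}=0$ for $i>k-d$.

The upper bound on $s_k$ is the constraint of [1], and the lower bound says that $\psi_k$ is convex. Every choice of weights has lag $1$. The derivation in [1] also assumes $\psi_k\ge0$. This holds for all positions of the $v_i$ exactly when the weights are nonnegative, so we treat that case separately.

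Whenever we discuss SFGM, we assume $q<1/2$. Then admissibility gives $q\le\alpha_k<1$.

The iteration (2) commutes with translations. With the origin at $v_0$, its last two lines become
$$x_{k+1}=(1-q)(y_k-G_k),\qquad
v_{k+1}=\frac{(1-\alpha_k)\gamma_kv_k+\alpha_km_k}{\gamma_{k+1}}-\frac{1-q}{\alpha_k}G_k.\tag{3}$$
Hence SFGM is a span method, and a memory of lag $d$ involves only $G_0,\dots,G_{k-d-1}$.

The intuition for our results is as follows. For small $q$, a gradient computed by FGM enters the gradient step and the next $d$ query points with coefficients close to $1,2,\dots,d+1$. A memory of lag $d$ cannot increase them. Their sum is $(d+1)(d+2)/2$, whereas TMM uses $1,3,\dots,2d+1$, with sum $(d+1)^2$. A hard function can hide each new coordinate until the method has travelled a prescribed distance along the previous one. We will see that the rate constant is twice the square root of the ratio of these two sums.

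## III. The Proposed Method

We first design the coefficients in (1), and then realize them through memory weights.

**Lemma 1.** *Let $\rho\in(0,1)$. Let $H$ be analytic in the open unit disc, with real Taylor coefficients, and suppose that*
$$H(0)=1,\qquad \operatorname{Re}H\ge0,\qquad qH(\rho)=1-\rho^2.\tag{4}$$
*Write $A(\xi)=H(\rho\xi)/(1-\rho^2\xi)=\sum_{j\ge0}A_j\xi^j$. With $G_j$ as in (1), consider*
$$y_k=x_0+\sigma^k\epsilon-\sum_{j<k}A_{k-j}G_j,\qquad x_{k+1}=y_k-\nabla f(y_k).\tag{5}$$

1. *If $\epsilon=0$, then for all $N\ge1$,*
$$f(x_N)-f(x^*)\le\frac1{1-q}\Big(1+\frac{2q}{(1-\rho)^2}\Big)\rho^{2N}\|x_0-x^*\|^2 .$$
2. *If $\rho>\sigma$ and $\epsilon\in\mathbb R^n$ is arbitrary, then $\|x_N-x^*\|\le C\rho^N(\|x_0-x^*\|+\|\epsilon\|)$, where $C$ depends only on $q$ and $\rho$.*

*Proof.* See Appendix A.

We now choose $H$ so that the newest step has a prescribed value. Let
$$0\le h\le\bar h:=\frac{3-a}{1+a},\qquad S=1+(1-q)h,\qquad \rho_h^2=1-\sqrt{qS}.$$
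The value $\bar h$ is the newest step of TMM. We have $1\le S\le(1+\sigma)^2$, and therefore $\rho_h\ge\sigma$, with equality only for $h=\bar h$. It follows that $(1-\rho_h)^2\le S\le(1+\rho_h)^2$. Thus $t=(S-1-\rho_h^2)/(2\rho_h)$ lies in $[-1,1]$, and
$$H(\zeta)=\frac{1+2t\zeta+\zeta^2}{1-\zeta^2}=\frac{1+t}2\cdot\frac{1+\zeta}{1-\zeta}+\frac{1-t}2\cdot\frac{1-\zeta}{1+\zeta}$$
has nonnegative real part in the disc. Since $H(\rho_h)=S/(1-\rho_h^2)$, condition (4) holds. The corresponding series is
$$A(\xi)=\frac{1+(S-1-\rho_h^2)\xi+\rho_h^2\xi^2}{(1-\rho_h^2\xi)(1-\rho_h^2\xi^2)},\qquad A_1=(1-q)h.\tag{6}$$

Constant-momentum FGM corresponds to the series $(1-\sigma\xi)^{-2}$. The next lemma shows that memory of lag $d$ can change all of its coefficients beyond degree $d$.

**Lemma 2.** *Let $A(\xi)=(1-\sigma\xi)^{-2}+O(\xi^{d+1})$ be a real power series, with $d\ge1$, and put*
$$W(\xi)=\frac{(1-\sigma\xi)^2A(\xi)-1}{\xi\,\big((1-\sigma\xi)A(\xi)-a\big)}=\sum_{j\ge d}W_j\xi^j .\tag{7}$$

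1. *For $\gamma_0=q$, the weights $w_{i,k}=aW_{k-i}$ $(1\le i<k)$ and $w_{0,k}=-\sum_{1\le i<k}w_{i,k}$ are admissible and have lag $d$. With them, SFGM generates (5) with $\epsilon=0$.*
2. *Suppose that $A$ comes from Lemma 1 with $\rho>\sigma$. Then, for every $\gamma_0\in[0,q]$, there are admissible weights of lag $d$, independent of $f$, for which SFGM has rate at most $\rho^2$.*

*Proof.* See Appendix B.

Apply Lemma 2 with $d=1$ to (6). The requirement $A_1=2\sigma$ means $h=2/(1+a)<\bar h$. For this value, $\rho_h^2$ equals
$$\varrho=1-\sqrt{q(3-2\sqrt q)}.\tag{8}$$
Put $b=2\varrho(1+\sigma)-3\sigma^2$. Substituting (6) into (7) and using $(1-\varrho)^2=q(1+2\sigma)$ gives
$$W(\xi)=\frac{\xi(1-\xi)(b-\sigma^2\varrho\,\xi)}{\sigma+\sigma(1-\varrho)\xi+2(\varrho-\sigma^2)\xi^2-\varrho(\sigma+a\varrho)\xi^3}.$$
Since $W$ is rational, the memory can be updated recursively.

> **Algorithm 1** (SFGM with optimal memory, $\gamma_0=q$)
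>
> Choose $x_0$. Set $v_i=x_0$ for $i\le0$ and $m_i=0$ for $i<0$. For $k=0,1,\dots$, compute
> $$\begin{aligned}
> \sigma m_k={}&ab(v_{k-1}-v_{k-2})-a\sigma^2\varrho\,(v_{k-2}-v_{k-3})\\
> &-\sigma(1-\varrho)m_{k-1}-2(\varrho-\sigma^2)m_{k-2}+\varrho(\sigma+a\varrho)m_{k-3},\\
> y_k={}&(x_k+av_k+m_k)/(1+a),\\
> x_{k+1}={}&y_k-\nabla f(y_k),\\
> v_{k+1}={}&\sigma v_k+ay_k+(m_k-\nabla f(y_k))/a .
> \end{aligned}$$

As $q\to0$, the coefficients $W_1,W_2,\dots$ tend to the periodic pattern $1,-2,1,1,-2,1,\dots$. The weights sum to zero, so $\psi_k$ is affine and in general takes negative values. This causes no difficulty, since (2) involves only $\nabla\psi_k$ and our analysis does not use the sign of $\psi_k$.

## IV. Convergence analysis

We begin with the lower bound. Write $c^+=\max(c,0)$.

**Theorem 1.** *Let $d,K\ge0$ be integers, let $1\le S<1/q$, and put $r=1-\sqrt{qS}$. Suppose that a span method satisfies, on every problem,*
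$$1+\sum_{\max(0,k-d)\le j<k}c_{k,j}^+\le S\qquad\text{for all }k\ge K.\tag{9}$$
*Then $E_N\ge r^{2K+2\lceil N/(d+1)\rceil}$ for all $N$. In particular, its rate is at least $r^{2/(d+1)}$.*

*Proof.* See Appendix C.

For $d=K=0$ and $S=1$, condition (9) is vacuous, and we recover the bound $E_N\ge\sigma^{2N}$ of [10] for span methods. For $d\ge1$ the bound is strictly stronger whenever $r>\sigma^{d+1}$. It places no restriction on the coefficients of the older gradients.

**Theorem 2.** *Let $0<q<1$ and $0\le h\le\bar h$. The smallest rate of a span method with $h_k\le h$ for all $k\ge1$ is*
$$\rho_h^2=1-\sqrt{q\big(1+(1-q)h\big)} .$$
*More precisely, every such method has $E_N\ge\rho_h^{2N+2}$. The method given by (5) and (6) with $\epsilon=0$ has $h_k=h$ and satisfies*
$$f(x_N)-f(x^*)\le\frac9{1-q}\,\rho_h^{2N}\|x_0-x^*\|^2\qquad(N\ge1).\tag{10}$$

*Proof.* Apply Theorem 1 with $d=1$, $K=0$ and $S=1+(1-q)h$, so that $r=\rho_h^2$. For the upper bound, apply Lemma 1 and use $1-\rho_h\ge(1-\rho_h^2)/2\ge a/2$. ∎

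By Theorem 1, the rate bound persists if $h_k\le h$ holds only for $k\ge K$. Hence no span method whose newest step eventually stays below some $h<\bar h$ can match TMM.

To apply Theorem 1 to SFGM, we need bounds on its coefficients that do not depend on the weights.

**Lemma 3.** *For all admissible weights, including adaptive ones, the following hold.*

1. *For $k\ge1$, we have $\alpha_{k-1}^2\ge q\big(1-(1-q)^k\big)$ and $h_k\le2/\big(1+\min(\alpha_{k-1},a)\big)$.*
2. *Let $d\ge1$. If the weights have lag $d$, or are nonnegative, then (9) holds with $S=\frac12(d+1)(d+2)(1+2da)$ and some $K$ depending only on $q$ and $d$.*

*Proof.* See Appendix D.

We can now identify the optimal weights.

**Theorem 3.** *Let $0<q<1/2$ and $\gamma_0\in[0,q]$. The minimum rate of SFGM over all admissible weights, adaptive or not, is*
$$\varrho=1-\sqrt{q(3-2\sqrt q)}.$$
*For $\gamma_0=q$ it is attained by Algorithm 1, which satisfies (10) with $\rho_h^2=\varrho$.*

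*Proof.* Let $2/(1+a)<h\le\bar h$. By Lemma 3, $h_k\le h$ for all $k\ge K$, where $K$ depends only on $q$ and $h$. Theorem 1 shows that the rate is at least $\rho_h^2$. Letting $h$ decrease to $2/(1+a)$ gives the lower bound. Attainment follows from Lemma 2, applied to (6) with $h=2/(1+a)$, and from Theorem 2. ∎

The next theorem describes how the value of the memory decreases with its age.

**Theorem 4.** *Fix $d\ge1$ and put $\eta_d=\sqrt{2+2/(d+1)}$. As $q\to0$, the infimum of the rate of SFGM over admissible weights of lag $d$ is*
$$1-\eta_d\sqrt q+O(q).$$
*The implied constant depends only on $d$.*

*Proof.* See Appendix E.

Finally, we turn to nonnegative weights.

**Theorem 5.** *As $q\to0$, SFGM with any admissible nonnegative weights has rate at least $1-\sqrt{2q}-O(q^{3/4})$. The choice of [1], namely $w_{k-1,k}=\min(\gamma_{k-1},q)$ with all other weights zero, is admissible and has rate at most $1-\sqrt{2q}+O(q)$. The implied constants are absolute.*

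*Proof.* See Appendix F.

The constant $\sqrt2$ in the upper bound is the one stated in [1]. We prove it independently, because the derivation there involves $\sup_x\psi_k(x)$, which is infinite when $s_k>0$.

## V. Numerical comparison

The figures in this section are evaluations of exact rates, not results of experiments.

| Method | Rate constant $\eta$ | Source |
|---|---|---|
| FGM | $4/3\approx1.333$ | [3], [4] |
| SFGM, best nonnegative weights | $\sqrt2\approx1.414$ | Theorem 5 |
| FGM, best constant step and momentum | $\sqrt{8/3}\approx1.633$ | [7] |
| SFGM, best weights of lag 2 | $\sqrt{8/3}\approx1.633$ | Theorem 4 |
| SFGM, best weights (Algorithm 1) | $\sqrt3\approx1.732$ | Theorem 3 |
| Unrestricted methods (TMM) | $2$ | [8], [10] |

For large condition numbers, nonnegative memory saves at most about 6% of the worst-case iterations of FGM. Algorithm 1 saves about 23%. The gain is also visible for moderate conditioning. At $L/\mu=10$, the exact rate of FGM is approximately $0.5644$ [4], that of Algorithm 1 is $0.5134$, and that of TMM is $0.4675$.

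## VI. Conclusion and Discussion

The value of the memory in the generalized estimating sequences is governed by its sign and its age. Nonnegative weights give the rate constant $\sqrt2$, and real weights give $\sqrt3$. The remaining gap to TMM is due entirely to the step along the newest gradient, whose cost is given exactly by Theorem 2.

Our lower bounds concern span methods in dimension growing with the number of iterations. For lags $d\ge2$ we have determined the optimal rate only to first order in $\sqrt q$, and its exact value remains open. Algorithm 1 uses fixed storage, but its weights extend over the whole history. It would be interesting to find the best constant for weights supported on a window of given length. We have also not addressed composite objectives [11].

## Appendix A: Proof of Lemma 1

Translate so that $x^*=0$ and $f(x^*)=0$. The function $g=(f-\frac q2\|\cdot\|^2)/(1-q)$ is convex with $1$-Lipschitz gradient, and $g(0)=0$, $\nabla g(0)=0$. By [2, Theorem 2.1.5],
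$$g(y')\ge g(y)+\nabla g(y)^T(y'-y)+\tfrac12\|\nabla g(y')-\nabla g(y)\|^2 .$$
Put
$$u_k=\nabla g(y_k),\qquad p_k=y_k-u_k,\qquad \varphi_k=g(y_k)-\tfrac12\|u_k\|^2,$$
so that $x_{k+1}=(1-q)p_k$. Applying the inequality to the pairs $(y,y')=(0,y_k)$, $(y_k,0)$ and $(y_k,y_{k-1})$ gives $0\le\varphi_k\le u_k^Tp_k$ and $\varphi_k\le\varphi_{k-1}+u_k^T(p_k-p_{k-1})$. Hence
$$\varphi_k\le\theta\varphi_{k-1}+u_k^T(p_k-\theta p_{k-1})\qquad(k\ge1,\ 0\le\theta\le1).\tag{11}$$

Set $p_{-1}=x_0/(1-q)$. Then $G_k=u_k+qp_{-1}$, and (5) becomes
$$p_k=p_{-1}+\sigma^k\epsilon-\sum_{j\le k}A_{k-j}G_j.\tag{12}$$
By the Herglotz representation theorem, the first two conditions in (4) provide a probability measure $\nu$ on the unit circle such that
$$H(\zeta)=\int\frac{1+\omega\zeta}{1-\omega\zeta}\,d\nu(\omega).$$
Its moments are real, because the Taylor coefficients of $H$ are real. Define the complex vectors
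$$z_k(\omega)=\frac{2\rho\omega}{1-\rho\omega}\,qp_{-1}-2\sum_{j<k}(\rho\omega)^{k-j}G_j,$$
which satisfy $z_{k+1}=\rho\omega(z_k-2u_k)$. Put
$$Z_k=\tfrac14\int\|z_k\|^2d\nu,\qquad \delta_k=\int z_k\,d\nu-u_k\in\mathbb R^n .$$
From (12), the identity $(1-\rho^2\xi)A(\xi)=H(\rho\xi)$ and $qH(\rho)=1-\rho^2$, we obtain
$$p_k-\rho^2p_{k-1}=\delta_k+\epsilon_k,\tag{13}$$
where $\epsilon_0=\epsilon$ and $\epsilon_k=(\sigma-\rho^2)\sigma^{k-1}\epsilon$ for $k\ge1$. Expanding $\|z_{k+1}\|^2$, and using $H(\rho)=\int(1-\rho^2)|1-\rho\omega|^{-2}d\nu$, gives
$$Z_{k+1}=\rho^2(Z_k-u_k^T\delta_k),\qquad Z_0=q\rho^2\|p_{-1}\|^2 .$$

Define $V_k=\varphi_k+Z_{k+1}/\rho^2$ for $k\ge0$, and $V_{-1}=\|p_{-1}\|^2$. By (11) with $\theta=\rho^2$, by $\varphi_0\le u_0^Tp_0$, and by (13),
$$V_k\le\rho^2V_{k-1}+u_k^T\epsilon_k\quad(k\ge1),\qquad V_0\le\rho^2u_0^Tp_{-1}+Z_0+u_0^T\epsilon .\tag{14}$$
Moreover, $u_k=\frac12\int\big(z_k-z_{k+1}/(\rho\omega)\big)d\nu$ and $\delta_k=\frac12\int\big(z_k+z_{k+1}/(\rho\omega)\big)d\nu$. The Cauchy–Schwarz inequality therefore yields, for $k\ge0$,
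$$\|u_k\|,\ \|\delta_k\|\le\sqrt{Z_k}+\sqrt{Z_{k+1}}/\rho\le\rho\sqrt{V_{k-1}}+\sqrt{V_k}.\tag{15}$$

*Part 1.* Let $\epsilon=0$. Then $\|u_0\|\le\|x_0\|=(1-q)\|p_{-1}\|$, so (14) gives $V_k\le\rho^{2k+2}\|p_{-1}\|^2$. By (15), $\|\delta_k\|\le2\rho^{k+1}\|p_{-1}\|$. Induction in (13) now gives
$$\|p_k\|\le\frac{2\rho^{k+1}}{1-\rho}\|p_{-1}\|.$$
Finally,
$$f(x_{k+1})\le f(y_k)-\tfrac12\|\nabla f(y_k)\|^2=(1-q)\Big(\varphi_k+\frac q2\|p_k\|^2\Big).$$
Using $\varphi_k\le V_k$ and taking $k=N-1$ proves the claim.

*Part 2.* By (14) and (15), $\sqrt{V_k}\le\rho\sqrt{V_{k-1}}+\|\epsilon_k\|$ for $k\ge1$. Also $\sqrt{V_0}=O(\|x_0\|+\|\epsilon\|)$, because $\|u_0\|\le\|x_0+\epsilon\|$. Since $\sigma<\rho$, it follows that $\sqrt{V_k}$ is $O(\rho^k)(\|x_0\|+\|\epsilon\|)$. The same bound then holds for $\delta_k$ by (15), and for $p_k$ by (13). All constants depend only on $q$ and $\rho$. ∎

## Appendix B: Proof of Lemma 2

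*Part 1.* The numerator in (7) is $O(\xi^{d+1})$, and $(1-\sigma\xi)A-a$ has constant term $\sigma\neq0$. Hence $W=O(\xi^d)$, and the weights have lag $d$. They satisfy $s_k=0$, so they are admissible, and $\gamma_k=q$, $\alpha_k=a$ for all $k$.

For use in Part 2, we allow $x_0\ne v_0$. Place the origin at $v_0$, and define $G_j$ with $v_0$ in place of $x_0$. Denote formal generating series by hats, as in $\hat y=\sum_ky_k\xi^k$. Then $\hat m=aW\hat v$, and (2) and (3) give
$$(1-\sigma\xi-\xi W)\,a\hat v=-(1-q)\xi\hat G,$$
$$(1+a)\hat y=x_0+(1-q)\xi(\hat y-\hat G)+(1+W)\,a\hat v.$$
Eliminating $\hat v$ and using $1-q=(1+a)\sigma$, we find
$$(1-\sigma\xi)(\hat y-\hat G)=\frac{x_0}{1+a}-\frac{1-a\xi W}{1-\sigma\xi-\xi W}\,\hat G.$$
By (7), the last fraction equals $(1-\sigma\xi)A$. In the original coordinates, this says
$$y_k=v_0+\sigma^k\,\frac{x_0-v_0}{1+a}-\sum_{j<k}A_{k-j}G_j.\tag{16}$$
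For $x_0=v_0$, this is the claim.

*Part 2.* Only $\gamma_0<q$ remains to be treated. Use zero weights for $k\le d$. Then $0<\gamma_k<q$ for $1\le k\le d+1$. For $k>d$, and as long as $\gamma_k<q$, put a single weight $s_k\in[0,\gamma_k]$ on $v_{k-d}$.

The value $\gamma_{k+1}$ is continuous in $s_k$. It is less than $q$ for $s_k=0$, and equals $\gamma_k+\alpha_kq\ge\gamma_k+q^2$ for $s_k=\gamma_k$. Take $s_k=\gamma_k$ while this keeps $\gamma_{k+1}<q$. At the first step where it does not, choose $s_k$ so that $\gamma_{k+1}=q$. We thus reach $\gamma_K=q$ at an index $K$ that is independent of $f$.

The first $K$ steps have fixed coefficients and $\nabla f$ is $1$-Lipschitz. Hence $\|x_K-x^*\|+\|v_K-x^*\|\le C\|x_0-x^*\|$, with $C$ independent of $f$ and of the dimension. From step $K$ on, use the weights of Part 1 with all indices shifted by $K$. By (16), Part 2 of Lemma 1 applies with center $v_K$ and $\epsilon=(x_K-v_K)/(1+a)$. ∎

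## Appendix C: Proof of Theorem 1

*The function.* Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and set $e_{n+1}=0$. Write $y^{(i)}=e_i^Ty$, $\mathcal V_i=\operatorname{span}\{e_0,\dots,e_i\}$ and $\mathcal V_{-1}=\{0\}$. For $0\le j\le n+1$, define
$$U_j=r^je_j+(1-r)\sum_{i<j}r^ie_i,\qquad \Delta_j=\operatorname{conv}\{U_0,\dots,U_j\}.$$
Put $\Delta=\Delta_{n+1}$ and $p^*=U_{n+1}/q$. Every $U\in\Delta$ satisfies $0\le U^{(i)}\le r^i$. We also have $U_{j+1}-U_j=r^{j+1}(e_{j+1}-e_j)$. Since $(1-r)^2=qS$,
$$(p^*)^T(U_{j+1}-U_j)\le-Sr^{2j+1}\qquad(0\le j\le n),\tag{17}$$
with equality for $j<n$. Let
$$f(y)=\frac q2\|y\|^2+(1-q)\max_{U\in\Delta}\Big\{U^T(p^*-y)-\tfrac12\|U\|^2\Big\}.$$
The maximum is a convex function of $y$ with gradient $-\Pi_\Delta(p^*-y)$, where $\Pi_\Delta$ is the Euclidean projection onto $\Delta$. Projections are nonexpansive, so $f$ is $q$-strongly convex with $1$-Lipschitz gradient.

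The minimizer is $x^*=(1-q)p^*$. Indeed, $p^*-x^*=U_{n+1}\in\Delta$, which gives $\nabla f(x^*)=0$. We start the method at $x_0=0$, so that $G_k=-\Pi_\Delta(p^*-y_k)$.

*The threshold.* We claim that, for $0\le i\le n$,
$$y\in\mathcal V_i\ \text{ and }\ y^{(i)}\le(S-1)r^i\quad\Longrightarrow\quad\Pi_\Delta(p^*-y)\in\mathcal V_i.\tag{18}$$
Let $U=\Pi_{\Delta_i}(p^*-y)$ and $p=y+U$. Then $p\in\mathcal V_i$ and $p^{(i)}\le Sr^i$. The optimality condition for this projection gives $(p^*-p)^T(U_j-U)\le0$ for $j\le i$. For $i\le j\le n$, (17) gives
$$(p^*-p)^T(U_{j+1}-U_j)\le-Sr^{2j+1}+r^{j+1}p^{(j)}\le0 .$$
Adding these inequalities shows that $(p^*-p)^T(U_j-U)\le0$ for every $j\le n+1$. Hence $U=\Pi_\Delta(p^*-y)$, which proves (18).

*Counting steps.* For $0\le i\le n$, let $t_i$ be the first index $k$ with $G_k\notin\mathcal V_{i-1}$, or $t_i=\infty$ if there is none. Suppose that $i<n$ and that $k=t_{i+1}$ is finite. Then $y_k\in\mathcal V_i$ but $G_k\notin\mathcal V_i$. By (18) and (1),
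$$(S-1)r^i<y_k^{(i)}=\sum_{t_i\le j<k}c_{k,j}\big(-G_j^{(i)}\big)\le r^i\sum_{t_i\le j<k}c_{k,j}^+ .$$
The last sum must be nonempty, so $t_{i+1}>t_i$. In particular, $t_i\ge i$ for all $i$. If $i\ge K$, then $k\ge K$, and (9) forces $t_i<k-d$. Thus $t_{i+1}\ge t_i+d+1$ for $i\ge K$, and consequently $t_i\ge(d+1)(i-K)$.

Take $i=K+\lceil N/(d+1)\rceil$ and $n\ge i$. Then $t_i\ge N$, so $x_N\in\mathcal V_{i-1}$. The coordinates of $x^*$ are proportional to $r^j$, and therefore
$$\frac{\|x_N-x^*\|^2}{\|x_0-x^*\|^2}\ge\frac{r^{2i}-r^{2n+2}}{1-r^{2n+2}} .$$
Letting $n\to\infty$ completes the proof. ∎

## Appendix D: Proof of Lemma 3

On any run, we regard the realized weights as fixed numbers and read off the coefficients $c_{k,j}$ from (2) and (3).

*Part 1.* Since $s_k\ge0$ and $\alpha_k\ge q$, we have $(q-\gamma_{k+1})^+\le(1-q)(q-\gamma_k)^+$. This gives the bound on $\alpha_{k-1}^2=\gamma_k$.

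Put $t=\alpha_{k-1}$. The vector $m_k$ does not involve $G_{k-1}$, so
$$h_k=\frac{\alpha_k+t}{\alpha_k+t^2+\alpha_ks_k}\le1+\frac{t(1-t)}{\alpha_k+t^2}.$$
If $t\le a$, then $\alpha_k^2$ is a convex combination of $t^2$ and $q+s_k\ge t^2$. Hence $\alpha_k\ge t$, and $h_k\le2/(1+t)$.

If $t\ge a$, put $t'=t+q-t^2\in(0,t]$. The number $\alpha_k$ is the positive root of $\chi(\alpha)=\alpha(\alpha+t^2-q-s_k)-t^2$, and $\chi(t')=t'(t-s_k)-t^2\le0$. Hence $\alpha_k\ge t'$, and
$$h_k\le1+\frac{t(1-t)}{t+q}\le1+\frac{1-a}{1+a}=\frac2{1+a}.$$
The second inequality is equivalent to $(t-a)\big((1+a)t-a(1-a)\big)\ge0$, which holds for $t\ge a$.

*Part 2.* Fix $j$, and let $[\,\cdot\,]$ denote the coefficient of $-G_j$. By (3),
$$[v_i]=0\quad(i\le j),\qquad [x_{j+1}]=1-q,\qquad [v_{j+1}]=(1-q)/\alpha_j.$$
For $j<k\le j+d$, we claim that
$$0\le[v_k]\le1/\alpha_j,\qquad0\le[m_k]\le s_k/\alpha_j .$$
If the weights have lag $d$, then $[m_k]=0$. If they are nonnegative, the bound on $[m_k]$ follows from the bounds on the earlier $[v_i]$. In both cases, (3) and $(1-\alpha_k)\gamma_k+\alpha_ks_k\le\gamma_{k+1}$ give the bound on $[v_{k+1}]$. The claim follows by induction.

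Next, $(1-\alpha_k)(\gamma_k+\alpha_ks_k)\le\gamma_{k+1}$ implies $(\alpha_k\gamma_k+\alpha_k^2s_k)/D_k\le\alpha_k$. Therefore
$$0\le[y_k]\le[x_k]+\alpha_k/\alpha_j,\qquad [x_{k+1}]=(1-q)[y_k].$$
Also, $\alpha_k^2\le\alpha_{k-1}^2+2q\alpha_k$ implies $\alpha_k\le\alpha_{k-1}+2q$. By Part 1, $\alpha_j\ge a/2$ for all $j\ge K_0(q)$. For such $j$ and for $1\le l\le d$,
$$0\le c_{j+l,j}\le\sum_{i=0}^l\frac{\alpha_{j+i}}{\alpha_j}\le(l+1)(1+2la).$$
Summing over $l$ proves (9) with $K=K_0+d$. ∎

## Appendix E: Proof of Theorem 4

*Lower bound.* Take $S$ from Part 2 of Lemma 3, and put $t=\sqrt{qS}$. Then $t=O(da)$. If $da$ is smaller than a suitable absolute constant, Theorem 1 and $\ln(1-t)\ge-t/(1-t)$ give
$$\operatorname{rate}\ge1-\frac{2t}{(d+1)(1-t)}=1-\eta_d\,a\,\frac{\sqrt{1+2da}}{1-t}\ge1-\eta_da-O(dq).\tag{19}$$
The implied constant in (19) is absolute.

*Upper bound.* In this part, constants depend only on $d$. Let $\rho^2=1-\eta a$ with $\eta\in[1,1.9]$, so that $\rho>\sigma$ for small $q$. Let $P$ be the Taylor polynomial of degree $d$ of
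$$\frac{1-\rho\zeta}{(1-\sigma\zeta/\rho)^2}-\frac1{1-\zeta}.$$
Both $\rho$ and $\sigma/\rho$ are $1-O(a)$. Hence $P(0)=0$ and $|P|\le Ca$ on the closed unit disc, with $C$ independent of $\eta$. Put $J(\zeta)=(1+\zeta)/(1-\zeta)$ and
$$H(\zeta)=\tfrac12J(\zeta)+\big(\tfrac12-Ca\big)J(\zeta^{d+1})+Ca+P(\zeta).$$
For small $q$, we have $H(0)=1$ and $\operatorname{Re}H\ge0$. Moreover, $H(\zeta)=(1-\zeta)^{-1}+P(\zeta)+O(\zeta^{d+1})$, so
$$A(\xi)=\frac{H(\rho\xi)}{1-\rho^2\xi}=(1-\sigma\xi)^{-2}+O(\xi^{d+1}).$$

It remains to satisfy the last condition in (4). For $j\in\{1,d+1\}$ we have $J(\rho^j)=4/(j\eta a)+O(1)$, uniformly in $\eta$. Therefore
$$qH(\rho)-(1-\rho^2)=a\Big(\frac{\eta_d^2}{\eta}-\eta+O(a)\Big).$$
The left side is continuous in $\eta$, and $\eta_d\in(\sqrt2,\sqrt3\,]$. It therefore vanishes at some $\eta=\eta_d+O(a)$. Lemma 2 now provides weights of lag $d$ with rate at most $1-\eta_da+O(q)$. ∎

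## Appendix F: Proof of Theorem 5

*Lower bound.* For nonnegative weights, (19) holds for every $d$ with $da$ small. Take $d=\lceil q^{-1/4}\rceil$, for which $\eta_d=\sqrt2+O(q^{1/4})$.

*Upper bound.* Here $s_0=0$ and $s_k=\min(\gamma_{k-1},q)$ for $k\ge1$. Induction shows that $\gamma_k\le\gamma_{k+1}\le q+s_k\le q+s_{k+1}$. Hence the weights are admissible and $\gamma_k$ converges. Since $\alpha_k\ge q$, its limit solves $\gamma=q+\min(\gamma,q)$, so $\gamma=2q$. Thus $\alpha_k\to\alpha:=\sqrt{2q}$, and $s_k=q$ eventually.

Place the origin at $x^*$, and use $u_k,p_k,\varphi_k$ from Appendix A. For $k\ge1$, the iteration (2) reads
$$p_k=\theta_kp_{k-1}+\bar v_k-u_k,\qquad v_{k+1}=\tilde v_k-\lambda_ku_k,\tag{20}$$
where $\theta_k=(1-q)\gamma_{k+1}/D_k\in[0,1]$, $\lambda_k=(1-q)/\alpha_k$, and
$$\bar v_k=\frac{\alpha_k\gamma_kv_k+\alpha_k^2s_kv_{k-1}}{D_k},\qquad
\tilde v_k=\frac{(1-\alpha_k)\gamma_kv_k+\alpha_ks_kv_{k-1}}{\gamma_{k+1}}.$$
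All scalar coefficients converge and are independent of $f$. Evaluating their limits shows that, for small $q$ and all $k$ beyond some $K(q,\gamma_0)$:

- $\theta_k=1-\alpha+O(\alpha^2)$ and $\alpha^2\lambda_k^2\le3/2$;
- the coefficients of $(v_k,v_{k-1})$ in $\tilde v_k$ are $(1-\alpha,\ \alpha/2)+O(\alpha^3)$;
- their coefficients in both $\bar v_k$ and $\alpha^2\lambda_k\tilde v_k$ are $(\alpha-\alpha^2,\ \alpha^2/2)+O(\alpha^3)$.

Apply (11) with $\theta=\theta_k$, and expand $\|v_{k+1}\|^2$ using (20). This gives
$$\begin{aligned}
\varphi_k+\frac{\alpha^2}2\|v_{k+1}\|^2
&\le\theta_k\varphi_{k-1}+\frac{\alpha^2}2\|\tilde v_k\|^2+u_k^T(\bar v_k-\alpha^2\lambda_k\tilde v_k)-\tfrac14\|u_k\|^2\\
&\le\theta_k\varphi_{k-1}+\frac{\alpha^2}2\|\tilde v_k\|^2+O(\alpha^6)\big(\|v_k\|^2+\|v_{k-1}\|^2\big).
\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\|\tilde v_k\|^2\le\big(1-\tfrac32\alpha+O(\alpha^2)\big)\|v_k\|^2+\big(\tfrac12\alpha+O(\alpha^2)\big)\|v_{k-1}\|^2 .$$
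Let $\vartheta=\alpha/2+C\alpha^2$, and define
$$\mathcal L_k=\varphi_{k-1}+\frac{\alpha^2}2\big(\|v_k\|^2+\vartheta\|v_{k-1}\|^2\big).$$
Choose the absolute constant $C$ so large that the total coefficient of $\frac{\alpha^2}2\|v_{k-1}\|^2$ in the bounds above is at most $(1-\alpha)\vartheta$. Then $\mathcal L_{k+1}\le\rho^2\mathcal L_k$ for some $\rho^2=1-\alpha+O(\alpha^2)$ with $\theta_k\le\rho^2<1$.

The first $K$ steps change the error by a factor bounded independently of $f$ and of the dimension. Hence $\|v_k\|=O(\rho^k)\|x_0\|$, with a constant depending only on $q$ and $\gamma_0$. The second equation in (20) gives the same bound for $u_k$. The first then gives it for $p_k=x_{k+1}/(1-q)$, because $\theta_k\le\rho^2<\rho$. The rate is therefore at most $1-\sqrt{2q}+O(q)$. ∎
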